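\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Securing a Constant Fraction of the Feedback Gain over Stationary, Positively Correlated Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider joint estimation and scheduling for $N$ downlink users whose two-state Markov channels are observed only when scheduled. The \emph{gain} of a policy is the amount by which its discounted throughput exceeds that of the best scheduler that discards all feedback. Ouyang, Murugesan, Eryilmaz and Shroff found numerically that Whittle's index policy obtains nearly all of the optimal gain. We ask whether an efficient policy can guarantee any fixed fraction of it, when the channels start in steady state.

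We show that no rule that ranks users by individually computed indices can do so, and that the fraction obtained by Whittle's policy can be arbitrarily negative. We then construct a policy that obtains $1/7$ of the optimal gain, less any prescribed $\epsilon>0$, for non-identical, nonnegatively correlated channels and arbitrary estimators. If only the best no-feedback user is assumed nonnegatively correlated, the fraction is $1/15$. The number of arithmetic operations is polynomial in $N$, $\log(1/\epsilon)$ and $1/(1-\beta)$, where $\beta$ is the discount factor.
\end{abstract}

\section{Introduction}

When a fading channel has memory, feedback from one slot helps the base station choose the user and the rate in later slots. Ouyang, Murugesan, Eryilmaz and Shroff \cite{OMES} modeled this as a restless bandit \cite{Whittle} in which channel estimation and rate adaptation make the reward a convex function of the belief. They assessed Whittle's index policy by the ratio
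\begin{equation}\label{eq:ratio}
\frac{V_{index}-V_{nofb}}{V_{opt}-V_{nofb}},
\end{equation}
where $V_{nofb}$ is the throughput without feedback. In their Table~I this ratio lies between $90\%$ and $100\%$.

The ratio (\ref{eq:ratio}) is a more demanding measure than the ratio of total throughputs. In every row of the same table, discarding the feedback already yields over $80\%$ of $V_{opt}$. A policy can therefore approximate $V_{opt}$ well while making no use of channel memory.

In this paper, we ask how much of the gain $V_{opt}-V_{nofb}$ an efficient policy can guarantee. The channels start in steady state throughout. Our contributions are as follows.

\noindent$\bullet$ In Section~\ref{sec:index} we show that, for every discount factor, every index rule either gains nothing in a two-user system where gain is available, or does strictly worse than discarding the feedback in another. For Whittle's index, (\ref{eq:ratio}) is unbounded below with three users.

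\noindent$\bullet$ In Section~\ref{sec:structure} we compare each user with the \emph{reference user}, the one that is best without feedback. We show that the nonnegatively correlated users fall into two classes, each with a simple optimal behavior.

\noindent$\bullet$ In Section~\ref{sec:policy} we obtain a policy that secures $1/7$ of the optimal gain when all channels are nonnegatively correlated, and $1/15$ when only the reference channel is assumed to be. The guarantee holds up to an additive $\epsilon$, at a cost polynomial in $N$, $1/(1-\beta)$ and $\log(1/\epsilon)$.

Earlier guarantees concern special systems or total throughput; see \cite{Nino} for a survey. For positively correlated ON-OFF channels, the greedy policy is optimal when the channels are identical \cite{Ahmad}, and Whittle's policy is asymptotically optimal for two large classes of users under a recurrence condition \cite{OES}. The closest work is that of Guha, Munagala and Shi \cite{GMS}, who approximate the total average throughput of non-identical, positively correlated ON-OFF channels within a factor $2+\epsilon$. Balanced prices of their kind have recently been used for matchings \cite{Match}. A factor of two in total throughput says nothing about the gain once $V_{nofb}\ge V_{opt}/2$, although it is stronger than our bound when $V_{nofb}$ is negligible. Index policies are known to be suboptimal \cite{GMS,Ortner,Ghosh}; our examples show that they cannot guarantee any share of the gain. To our knowledge, no efficient policy was known to secure a fraction of the gain independent of $N$, even for ON-OFF channels.

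We borrow from \cite{GMS} the idea of balancing a price against the sum of single-user values, and of letting that price pay for the users who are kept waiting. Relaxations that track an observed exogenous chain appear in \cite{BZ}, and measuring quality from a baseline is in the spirit of differential approximation \cite{DP}. The new difficulty is that the cost of scheduling a user is the rate forgone on the reference channel. This cost is a Markov process, and it is hidden exactly when it is being paid. Moreover, the gain may be a tiny difference between rewards and costs, so neither can be approximated separately.

\section{System Model and Problem Statement}

\subsection{Channel Model}
There are $N\ge2$ users with independent channels, each of which is \emph{high} or \emph{low} in every slot $t\ge0$. Channel $i$ is high with probability $p_i\in(0,1)$ after a high slot and $r_i\in(0,1)$ after a low slot. Put
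\[
\lambda_i=p_i-r_i,\quad Q_i\pi=\pi p_i+(1-\pi)r_i,\quad \bar\pi_i=\frac{r_i}{1-\lambda_i}.
\]
Channel $i$ starts in steady state, so it is high in slot $0$ with probability $\bar\pi_i$. If $\lambda_i\ge0$, then $Q_i^n\pi$ moves monotonically to $\bar\pi_i$ and lies in $[r_i,p_i]$ for $n\ge1$.

\subsection{Scheduling Model}
One user $I[t]$ is scheduled in slot $t$, and its channel state is reported when the slot ends. The belief $\pi_i[t]$ is the conditional probability that channel $i$ is high. It starts at $\bar\pi_i$. It becomes $p_i$ or $r_i$ after a high or low report, and is otherwise updated by $Q_i$.

A fixed estimator and rate adapter pair has an expected rate that is affine in the belief, with values in $[0,1]$. The reward $R_i(\pi)$ is the maximum of these rates over the available pairs. It is convex and nondecreasing \cite[Lemma~1]{OMES}. We use no other property of $R_i$, and in particular no threshold structure or indexability. An ON-OFF channel has $R_i(\pi)=\pi$.

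\subsection{Formal Problem Statement}
For $\beta\in(0,1)$, a policy $\Psi$ earns
\[
V(\Psi)=E\sum_{t\ge0}\beta^tR_{I[t]}(\pi_{I[t]}[t]).
\]
Without feedback the beliefs never change, so $V_{nofb}=\max_iR_i(\bar\pi_i)/(1-\beta)$. Define
\[
G(\Psi)=V(\Psi)-V_{nofb},\qquad G^*=\max_\Psi G(\Psi).
\]
The last maximum is attained by a deterministic policy \cite{Bert}.

Label the users $0,\dots,N-1$ so that user $0$, the \emph{reference user}, maximizes $R_i(\bar\pi_i)$. Let $\ell$ be the expected rate of its optimal estimator and rate adapter pair at $\bar\pi_0$. Thus $\ell$ is affine, $0\le\ell\le R_0$, and $\ell(\bar\pi_0)=R_0(\bar\pi_0)$. Since $E\pi_0[t]=\bar\pi_0$ under every policy,
\begin{equation}\label{eq:gain}
G(\Psi)=E\sum_{t\ge0}\beta^t\big[R_{I[t]}(\pi_{I[t]}[t])-\ell(\pi_0[t])\big].
\end{equation}
Let $G_2\ge0$ be the largest gain of a policy that uses only user $0$ and one other fixed user.

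We seek a policy whose gain is a constant fraction of $G^*$. We count arithmetic operations, comparisons and evaluations of $R_i$ and $\ell$ as unit operations.

\section{Index Policies and the Gain from Feedback}
\label{sec:index}

An \emph{index rule} gives each user a number that depends only on $\beta$ and on that user's parameters and current belief. It schedules the user with the largest number, breaking ties by the order in which the users are listed in the input.

For nonnegatively correlated ON-OFF channels, Whittle's index $W$ exists and satisfies \cite{LZ}
\begin{equation}\label{eq:W}
W(r)=r,\qquad W(\bar\pi)=\frac{\bar\pi}{1-\beta(p-\bar\pi)}.
\end{equation}

\begin{proposition}\label{prop:index}
Fix $\beta\in(0,1)$, and consider nonnegatively correlated ON-OFF channels.

(a) There is $d>0$ such that every index rule either has $G\le0$ in a two-user system with $G^*\ge d$, or has $G\le-d$ in a two-user system with $G^*=0$.

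(b) Over three-user systems with $G^*>0$, the ratio $G/G^*$ of Whittle's index policy is unbounded below.
\end{proposition}

\pf Let $s=\beta/8$. We use three users.

User $\mathsf A$ has $p=0.9$, $r=0.5$ and $\bar\pi=5/6$. Its belief is $1/2$ immediately after a low report and at least $0.7$ otherwise.

User $\mathsf B$ has $\bar\pi=1/2-2s^2$ and $p=\bar\pi+s$. Hence $\lambda=s/(1-\bar\pi)<2s$ and $Qp=\bar\pi+\lambda s<1/2$. Its belief is $p<0.7$ immediately after a high report and below $1/2$ otherwise. By (\ref{eq:W}), its Whittle index at $\bar\pi$ is
\[
W^*=\frac{1/2-2s^2}{1-8s^2}\in\Big(\frac12,\frac47\Big).
\]

User $\mathsf C$ has $p=r=b$, where $1/2<b<W^*$.

(a) Fix $b$. In the system $\{\mathsf C,\mathsf B\}$, scheduling $\mathsf B$ until its first low report and $\mathsf C$ thereafter gains
\[
\bar\pi_{\mathsf B}-b+\frac{\beta\bar\pi_{\mathsf B}(p_{\mathsf B}-b)}{1-\beta p_{\mathsf B}}
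=\frac{(1-\beta s)(W^*-b)}{1-\beta p_{\mathsf B}}>0 .
\]
List $\mathsf C$ first, so that it wins ties. A rule that starts with $\mathsf C$ stays there forever. To gain anything, it must rank $\mathsf B$ at $\bar\pi_{\mathsf B}$ strictly above $\mathsf C$.

In $\{\mathsf A,\mathsf C\}$ the reference user is $\mathsf A$. The summand of (\ref{eq:gain}) is positive exactly when $\mathsf C$ is scheduled while $\pi_{\mathsf A}=1/2$. So $G^*>0$, and a rule with positive gain ranks $\mathsf C$ at least as high as $\mathsf A$ at $1/2$.

In $\{\mathsf A,\mathsf B\}$ we always have $\pi_{\mathsf B}<\pi_{\mathsf A}$, because the two users cannot both have reported in the previous slot. By (\ref{eq:gain}), $G^*=0$. A rule with positive gain in both earlier systems ranks $\mathsf B$ at $\bar\pi_{\mathsf B}$ strictly above $\mathsf A$ at $1/2$. It therefore schedules $\mathsf B$ in slot $0$, or else in slot $1$ whenever $\mathsf A$ reports low. In either case $G\le-\beta s^2/3$. Take $d$ to be the smallest of $\beta s^2/3$ and the two earlier values of $G^*$.

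(b) In $\{\mathsf A,\mathsf B,\mathsf C\}$ with $b=1/2+\zeta$, no slot contributes more than $\zeta$ to (\ref{eq:gain}) before discounting. Thus $0<G^*\le\zeta/(1-\beta)$. By (\ref{eq:W}), Whittle's policy starts with $\mathsf A$ and moves to $\mathsf B$ after a low report. Its gain is at most $\zeta/(1-\beta)-\beta s^2/3$. Let $\zeta\downarrow0$. \epf

\noindent\textbf{Remark:} Whittle's relaxation, which constrains only the expected discounted number of scheduled users, also fails to measure the gain. In $\{\mathsf A,\mathsf B\}$ it can trade slots of $\mathsf A$ worth $1/2$ for runs of $\mathsf B$ worth $W^*$ per slot. Its gain is positive although $G^*=0$. We therefore need a different upper bound.

\section{Scheduling Against the Reference User -- Structural Properties}
\label{sec:structure}

From now on we assume $\lambda_0\ge0$.

\subsection{Tolls}
Let $Z_t\in\{0,1\}$ be the state of the reference channel, with steady-state probabilities $m_z$. Put $w_z=(1-\beta)/(\beta m_z)$, so that
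\begin{equation}\label{eq:w}
E\sum_{t\ge1}\beta^tw_z\one\{Z_{t-1}=z\}=1,\qquad z=0,1.
\end{equation}
Fix a price $\omega\ge0$. For accounting purposes, a user $i\ne0$ scheduled in slot $t\ge1$ pays the toll $\omega(w_{Z_{t-1}}+\beta w_{Z_t})$. The first term pays for the slot itself. The second pays for the next slot, which begins without a fresh report on $Z$.

Let $\ell_z$ be $\ell(p_0)$ if $z$ is the high state and $\ell(r_0)$ otherwise. Given $Z_{t-1}=z$, the forgone rate and the toll have total expectation
\[
c_z=\ell_z+\omega\big(w_z+\beta E[w_{Z_t}\mid Z_{t-1}=z]\big).
\]
We name the two states so that $\Delta:=c_1-c_0\ge0$; the naming may depend on $\omega$. A slot $t\ge1$ with $Z_{t-1}=0$ is an \emph{opening}. Let
\[
a=P(Z_t=1\mid Z_{t-1}=0),\quad S(y)=a+\lambda_0y,\quad q=S(1).
\]
Under either naming, $q=P(Z_t=1\mid Z_{t-1}=1)$.

For a policy $\Psi$ and a user $i\ne0$, define
\begin{align*}
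F_i&=E\sum_{t\ge1}\beta^t\one\{I[t]=i\}\big(R_i(\pi_i[t])-c_{Z_{t-1}}\big),\\
T_i&=E\sum_{t\ge1}\beta^t\one\{I[t]=i\}\big(w_{Z_{t-1}}+\beta w_{Z_t}\big).
\end{align*}
The conditional mean of $\ell_{Z_{t-1}}$, given the scheduler's history, is $\ell(\pi_0[t])$. Hence
\begin{equation}\label{eq:split}
E\sum_{t\ge1}\beta^t\one\{I[t]=i\}\big(R_i(\pi_i[t])-\ell(\pi_0[t])\big)=F_i+\omega T_i .
\end{equation}
Call slot $t\ge1$ \emph{busy} if $I[t]\ne0$ or $I[t-1]\ne0$, and put
\[
B_z=E\sum_{t\ge1}\beta^tw_z\one\{Z_{t-1}=z,\ t\text{ busy}\}\in[0,1].
\]

\begin{lemma}\label{lem:toll}
Every policy has $\sum_{i\ne0}T_i\le4$. If $I[0]=0$, then
\[
G(\Psi)\ge\sum_{i\ne0}F_i+\omega(B_0+B_1).
\]
\end{lemma}

\pf Only one user is scheduled per slot, so (\ref{eq:w}) gives $\sum T_i\le2+2\beta$. If $I[0]=0$, each busy slot is covered by the toll of that slot or of the previous one, so $\sum T_i\ge B_0+B_1$. Now use (\ref{eq:gain}), (\ref{eq:split}) and $R_0\ge\ell$. \epf

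\subsection{Two Virtual Systems}
Fix a user $i\ne0$ and drop its subscript. A controller is passive in slot $0$, and is active or passive in each later slot. An active slot pays $R(\pi)-c_{Z_{t-1}}$ and reveals the user's channel state. A passive slot pays nothing and reveals $Z_t$. Payoffs are not observed.

In the \emph{blind system}, nothing else is revealed. The state is $(y,\pi)$, where $y$ is the conditional probability that $Z_{t-1}=1$. For any function $f$, write $\hat f(y,\pi)=\pi f(y,p)+(1-\pi)f(y,r)$. The value is $v=\max\{v^0,v^1\}$, with passive and active values
\begin{align*}
v^0(y,\pi)&=\beta\big[(1-S(y))v(0,Q\pi)+S(y)v(1,Q\pi)\big],\\
v^1(y,\pi)&=R(\pi)-c_0-\Delta y+\beta\hat v(S(y),\pi).
\end{align*}
In the \emph{informed system}, $Z_t$ is revealed in active slots too. The state is $(z,\pi)$ with $z=Z_{t-1}$. The value is $u=\max\{u^0,u^1\}$, with
\begin{align*}
u^0(z,\pi)&=\beta E[u(Z_t,Q\pi)\mid Z_{t-1}=z],\\
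u^1(z,\pi)&=R(\pi)-c_z+\beta E[\hat u(Z_t,\pi)\mid Z_{t-1}=z].
\end{align*}

\begin{lemma}\label{lem:reg}
The functions $u$ and $v$ take values in $[0,1/(1-\beta)]$. They are convex in $\pi$, and nondecreasing in $\pi$ if $\lambda\ge0$. As a function of $y$, $v$ is convex and nonincreasing, with Lipschitz constant $\Delta/(1-\lambda_0)$.
\end{lemma}

\pf The zero function has these properties, and each step of value iteration preserves them. For the Lipschitz constant $D=\Delta/(1-\lambda_0)$, note that $\Delta+\beta\lambda_0D\le D$. The properties pass to the uniform limit. \epf

A user with $\lambda\ge0$ is \emph{strong} if $R(p)\ge c_1$, and \emph{weak} otherwise. We assign the informed system to strong users, and the blind system to weak users and to users with $\lambda<0$. Let $g,g^0,g^1$ be the values in the assigned system, and let
\[
H=\beta E\,g(Z_0,\bar\pi)\ge0
\]
be its value from slot $0$.

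Any scheduling policy with $I[0]\ne i$ induces a policy in the virtual system of user $i$: be active exactly when $I[t]=i$. This is admissible because every report on $Z$ arrives in a passive slot, and the remaining channels act as independent randomization. Let the \emph{regret} $\rho_i[t]\ge0$ be $g_i$ minus the value of the action taken, at the virtual state in slot $t$. Telescoping the Bellman equation gives
\begin{equation}\label{eq:regret}
F_i=H_i-E\sum_{t\ge1}\beta^t\rho_i[t].
\end{equation}

\subsection{Structure of the Virtual Systems}
We first bound the regret of a user who is made to wait.

\begin{lemma}\label{lem:delay}
If $\lambda\ge0$, $\pi\le\bar\pi$ and $z\in\{0,1\}$, then
\[
g(z,\pi)-g^0(z,\pi)\le w_zH .
\]
\end{lemma}

\pf Let $\tau$ be the return time of $Z$ to $z$, and let $\tau_0=\min\{t\ge1:Z_{t-1}=z\}$. Put $\gamma=E\beta^\tau$ and $\gamma_0=E\beta^{\tau_0}$. By renewal, (\ref{eq:w}) reads
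\begin{equation}\label{eq:renew}
w_z\gamma_0=1-\gamma .
\end{equation}
Staying passive until $Z$ returns, and using $Q^\tau\pi\ge\pi$, gives
\[
g^0(z,\pi)\ge E[\beta^\tau g(z,Q^\tau\pi)]\ge\gamma g(z,\pi).
\]
The regret is therefore at most $(1-\gamma)g(z,\bar\pi)$. Staying passive until $\tau_0$ gives $H\ge\gamma_0g(z,\bar\pi)$. Apply (\ref{eq:renew}). \epf

A \emph{run} is a sequence of consecutive active slots that ends with the first low report.

\begin{lemma}\label{lem:strong}
For a strong user, activity is optimal at $(z,p)$ for both $z$. A run started at $(z,\pi)$ has expected discounted payoff at least $u^1(z,\pi)-u(z,\pi)$.
\end{lemma}

\pf The first claim follows from $R(p)\ge c_z$ and $u(\cdot,Qp)\le\hat u(\cdot,p)$. Suppose a run starts in slot $t$, lasts $\tau$ slots and has expected payoff $f$. By the first claim,
\[
u^1(z,\pi)=f+E[\beta^\tau u(Z_{t+\tau-1},r)].
\]
For each fixed $n\ge1$, staying passive for $n$ slots and using $Q^n\pi\ge r$ gives $u(z,\pi)\ge E[\beta^nu(Z_{t+n-1},r)]$. Since $\tau$ is independent of $Z$, we may average over $n=\tau$. \epf

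The next lemma is the main structural result. A weak user whose belief is above its steady state uses every opening it knows of. One whose belief is below its steady state is never worth probing just after a report of the costly state, even for the sake of information.

\begin{lemma}\label{lem:weak}
Consider a weak user with $H>0$.

(a) If $\pi\ge\bar\pi$, then $v^1(0,\pi)>v^0(0,\pi)$.

(b) If $\pi\le\bar\pi$, then $v^0(1,\pi)\ge v^1(1,\pi)$.
\end{lemma}

\pf See Appendix~\ref{app:weak}. \epf

Finally, a negatively correlated user that is worth scheduling at all is scheduled often.

\begin{lemma}\label{lem:neg}
If some user has $\lambda_i<0$ and $H_i>0$ at price $\omega$, then $G_2\ge\omega/3$.
\end{lemma}

\pf See Appendix~\ref{app:neg}. \epf

\section{Token Policies and Performance Analysis}
\label{sec:policy}

\subsection{An Upper Bound on the Gain}

\begin{proposition}\label{prop:upper}
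For every $\omega\ge0$,
\[
G^*\le G_2+4\omega+\sum_{i\ne0}H_i .
\]
\end{proposition}

\pf Let $\Psi$ be deterministic and optimal, and choose $j\ne0$ with $I[0]\in\{0,j\}$. Define a policy $\Psi'$ on users $0$ and $j$ as follows. It simulates $\Psi$, using independent copies of the other channels. When $\Psi$ selects one of those users, $\Psi'$ schedules user $0$ and withholds the report from the simulation.

The simulated history has the same law as under $\Psi$. The simulated beliefs of users $0$ and $j$ are the conditional means, given that history, of their beliefs under $\Psi'$. By Jensen's inequality, $\Psi'$ earns at least the rewards evaluated at the simulated beliefs. In a replaced slot this reward is at least $\ell(\pi_0[t])$. Therefore (\ref{eq:split}) gives
\[
G(\Psi)\le G(\Psi')+\sum_{i\ne0,j}(F_i+\omega T_i),
\]
with $F_i$ and $T_i$ evaluated under $\Psi$. Now use $G(\Psi')\le G_2$, the bound $F_i\le H_i$ from (\ref{eq:regret}), Lemma~\ref{lem:toll} and $H_j\ge0$. \epf

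\subsection{Token Policies}
Let $\mathcal S$ be a set of users with $H_i>0$, either all strong or all weak. At most one of them holds a token at any time, and no one interrupts the holder. Slot $0$ goes to user $0$, as does every slot not assigned below.

\smallskip
\noindent\textbf{Token Policy for Strong Users:} \emph{If $I[t-1]=0$ and some $i\in\mathcal S$ has $u_i^1>u_i^0$ at $(Z_{t-1},\pi_i[t])$, give one such user the token. Schedule it from slot $t$ until its first low report. Then release the token and give the next slot to user $0$.}

\smallskip
\noindent\textbf{Token Policy for Weak Users:} \emph{In each slot $t\ge1$, perform these steps in order.}
\begin{enumerate}
\item \emph{If $I[t-1]=0$ and the holder $i$ has $\pi_i[t]\le\bar\pi_i$, release the token.}
\item \emph{If the token is free, $Z_{t-1}=0$, and some $i\in\mathcal S$ has $v_i^1>v_i^0$ at $(0,\pi_i[t])$, give one such user the token.}
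\item \emph{Schedule the holder, if there is one, when $v^1>v^0$ at its state in the blind system.}
\end{enumerate}

The second policy uses only available information. A free token implies $I[t-1]=0$, so $Z_{t-1}$ is known in step~2. Every passive slot of the holder goes to user $0$, so the scheduler knows the holder's virtual state.

\begin{proposition}\label{prop:token}
If $H_{\mathcal S}:=\sum_{i\in\mathcal S}H_i\ge\omega>0$, then the token policy for $\mathcal S$ has gain at least $\omega$.
\end{proposition}

\pf Let $F=\sum_{i\in\mathcal S}F_i$. All other users $i\ne0$ have $F_i=0$.

\emph{Case 1: strong users.} Put $B=B_0+B_1$. A scheduled user has zero regret, by the starting rule and Lemma~\ref{lem:strong}. In a slot that is not busy, passivity is optimal for all of $\mathcal S$. In a busy slot, every unscheduled $i\in\mathcal S$ has $\pi_i[t]\le\bar\pi_i$, because its last report, if any, was low. Its regret is at most $w_{Z_{t-1}}H_i$ by Lemma~\ref{lem:delay}. Thus (\ref{eq:regret}) gives $F\ge H_{\mathcal S}(1-B)$.

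Every run starts where $u^1=u$, so Lemma~\ref{lem:strong} also gives $F\ge0$. By Lemma~\ref{lem:toll},
\[
G\ge F+\omega B\ge\frac{\omega}{H_{\mathcal S}}F+\omega B\ge\omega(1-B)+\omega B=\omega .
\]

\emph{Case 2: weak users.} The holder has zero regret. Any other $i\in\mathcal S$ was passive in the previous slot, so its virtual state is $(Z_{t-1},\pi_i[t])$. Step~1 ensures that $\pi_i[t]\le\bar\pi_i$. If $Z_{t-1}=1$, its regret is zero by Lemma~\ref{lem:weak}(b). In a busy opening, its regret is at most $w_0H_i$ by Lemma~\ref{lem:delay}.

Consider an opening that is not busy, so that $I[t-1]=I[t]=0$. A holder who survived step~1 would be at $(0,\pi)$ with $\pi>\bar\pi$, and would be scheduled by Lemma~\ref{lem:weak}(a). A user who took the token in step~2 would also be scheduled. Hence the token is free, passivity is optimal for all of $\mathcal S$, and there is no regret.

It follows that $F\ge H_{\mathcal S}(1-B_0)\ge\omega(1-B_0)$. Lemma~\ref{lem:toll} gives $G\ge\omega$. \epf

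\noindent\textbf{Remark:} A weak user may hold the token for a long time without being scheduled, and so without paying tolls. Lemma~\ref{lem:weak} shows that this happens only in slots that no waiting user wants.

\subsection{The Guarantee}
Let $\Sigma(\omega)$ be the sum of $H_i$ over all strong and weak users at price $\omega$. This function is nonincreasing. Indeed, raising $\omega$ raises the cost in both channel states. It can also turn a strong user into a weak one, but not the reverse, and the blind system is worth no more than the informed one. Define
\[
\omega^*=\sup\{\omega\ge0:\Sigma(\omega)\ge2\omega\},\qquad U=\max\{G_2,\omega^*\}.
\]

\begin{proposition}\label{prop:main}
Suppose the channels start in steady state and $\lambda_0\ge0$. Let $\kappa=7$ if $\lambda_i\ge0$ for all $i$, and $\kappa=15$ otherwise. Then
\[
U\le G^*\le\kappa U .
\]
Moreover, for every $\epsilon\in(0,1)$, one can construct a two-user policy or a token policy $\Psi$ with
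\[
V(\Psi)-V_{nofb}\ge\frac{V_{opt}-V_{nofb}}{\kappa}-\epsilon .
\]
The construction, and each decision of $\Psi$, take a number of operations polynomial in $N$, $1/(1-\beta)$ and $\log(1/\epsilon)$.
\end{proposition}

\pf If $0<\omega<\omega^*$, then $\Sigma(\omega)\ge2\omega$. So the strong users or the weak users have total value at least $\omega$, and Proposition~\ref{prop:token} gives a policy with gain at least $\omega$. Hence $G^*\ge U$.

Monotonicity gives $\Sigma(\omega)\le2\omega^*$ for all $\omega>\omega^*$. If every $\lambda_i\ge0$, let $\omega\downarrow\omega^*$ in Proposition~\ref{prop:upper} to obtain
\[
G^*\le G_2+6\omega^*\le7U .
\]
In general, Lemma~\ref{lem:neg} shows that all negatively correlated users have $H_i=0$ when $\omega>3G_2$. Letting $\omega\downarrow\max\{\omega^*,3G_2\}$ gives
\[
G^*\le G_2+4\max\{\omega^*,3G_2\}+2\omega^*\le15U .
\]
Appendix~\ref{app:comp} constructs a policy with gain at least $U-\epsilon$ within the stated number of operations. \epf

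\noindent\textbf{Remark:} The constants do not depend on $N$, $\beta$, the mixing times or the estimators. The logarithmic dependence on $1/\epsilon$ keeps the guarantee useful when the gain is a very small part of the throughput.

\section{Conclusion}
We have studied how much of the gain from feedback can be guaranteed for channels that start in steady state. Index rules cannot guarantee any positive fraction. Comparing each user with the reference user, under tolls that depend on the reference channel, secures $1/7$ of the gain for nonnegatively correlated channels and $1/15$ when only the reference channel is assumed to be so, up to an arbitrarily small additive error. We do not claim that these constants are sharp. Our analysis does not cover a negatively correlated reference channel or arbitrary initial beliefs.

\appendices

\section{Proof of Lemma~\ref{lem:weak}}
\label{app:weak}

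(a) By Lemma~\ref{lem:reg}, $v(0,\pi)\ge v(0,\bar\pi)\ge H/\beta>0$. Since $Q\pi\le\pi$, the same lemma gives $v^0(0,\pi)\le\beta v(0,\pi)<v(0,\pi)$.

(b) We show that the information obtained by probing now can be recovered at the next opening, at no greater cost.

\emph{Step 1: the value of information at an opening.} Let $K(x)=\beta\hat v(a,x)$. This function is affine, and $v^1(0,x)=R(x)-c_0+K(x)$. For $x\in\{r,p\}$ we have $R(x)<c_1$, so $v^1(0,x)\le\Delta+K(x)$. Since $a\le1-\lambda_0$, Lemma~\ref{lem:reg} also gives
\[
v^0(0,x)\le\beta v(0,Qx)\le\Delta+\beta v(a,Qx)\le\Delta+K(x).
\]
Thus $v(0,\cdot)\le\Delta+K$ at $r$ and at $p$. Averaging, for every $x\in[0,1]$,
\begin{align}
\hat v(0,x)&\le\Delta+K(Qx)\nonumber\\
&=v^1(0,Qx)+c_1-R(Qx)\nonumber\\
&\le v(0,Qx)+c_1-R(Qx).\label{eq:info}
\end{align}

\emph{Step 2: the slots before the opening.} Define the affine function
\[
M(x)=\beta\big[(1-q)\hat v(0,x)+q\hat v(1,x)\big].
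\]
Convexity of $v$ in $\pi$ and in $y$ gives, respectively,
\begin{equation}\label{eq:M}
v^0(1,x)\le M(x),\qquad v^1(1,x)\le R(x)-c_1+M(x).
\end{equation}
Hence $v(1,\cdot)\le M$ at $r$ and at $p$, so $\hat v(1,x)\le M(Qx)$. Substitute this repeatedly into the definition of $M$. With $\alpha_n=\beta^nq^{n-1}(1-q)$, we obtain
\[
M(\pi)\le\sum_{n\ge1}\alpha_n\hat v(0,Q^{n-1}\pi).
\]
On the other hand, staying passive until the next opening gives
\[
v^0(1,\pi)\ge\sum_{n\ge1}\alpha_nv(0,Q^n\pi).
\]

\emph{Step 3: comparison.} For $\pi\le\bar\pi$ we have $R(\pi)\le R(Q^n\pi)<c_1$. Since $\sum_n\alpha_n\le1$, inequality (\ref{eq:info}) yields
\[
M(\pi)-v^0(1,\pi)\le\sum_{n\ge1}\alpha_n\big(c_1-R(Q^n\pi)\big)\le c_1-R(\pi).
\]
Together with (\ref{eq:M}), this gives $v^1(1,\pi)\le v^0(1,\pi)$. \epf

\section{Proof of Lemma~\ref{lem:neg}}
\label{app:neg}

Drop the subscript $i$. Follow a deterministic stationary optimal policy of the blind system, giving each passive slot to user $0$. By Lemma~\ref{lem:toll}, this two-user policy gains at least $H+\omega B_0$. It suffices to prove that $B_0\ge1/3$.

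Let $\Lambda$ be the set of beliefs $\pi$ for which the policy is passive at $(0,\pi)$. We claim that $\pi$ and $Q\pi$ cannot both lie in $\Lambda$. If they did, monotonicity in $y$ would give
\[
v(0,\pi)\le\beta v(0,Q\pi),\qquad v(0,Q\pi)\le\beta v(0,Q^2\pi).
\]
As $\lambda<0$, the point $Q^2\pi$ lies between $\pi$ and $Q\pi$. Convexity then forces $v(0,\pi)=0$. But $v(0,\bar\pi)>0$ because $H>0$, and the convex function $v(0,\cdot)$ is continuous at the interior point $\bar\pi$. Since $Q^n\pi\to\bar\pi$, staying passive long enough shows that $v(0,\pi)>0$. This proves the claim. In particular, $\bar\pi\notin\Lambda$.

Call an opening \emph{idle} if it is not busy. Let $s$ be slot $0$ or an idle opening, and let the next opening be $s+\tau$. Condition on the history before slot $s$ and on the entire path of user $i$'s channel, which is independent of $Z$.

Let $x_n$ be the belief that user $i$ would have in slot $s+n$ if $Z_s=Z_{s+1}=\dots=1$. On $\{\tau=n\}$, the actions through slot $s+n-1$ agree with those along this all-ones path. So the opening $s+n$ is idle exactly when that path is passive in slot $s+n-1$ and $x_n\in\Lambda$. Let $\mathcal E$ be the set of such $n$.

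We have $1\notin\mathcal E$, since $x_1$ is either $\bar\pi$ or the image under $Q$ of a point of $\Lambda$. Nor can $n$ and $n+1$ both lie in $\mathcal E$, for then $x_n$ and $x_{n+1}=Qx_n$ would both lie in $\Lambda$.

For $n=1,2,3,\dots$, the probabilities $P(\tau=n)$ are
\begin{align*}
&m_0,\ m_0a,\ m_0aq,\ \dots&&\text{if }s=0,\\
&1-a,\ a(1-q),\ a(1-q)q,\ \dots&&\text{otherwise}.
\end{align*}
Both sequences are nonincreasing, the second because $q\ge a$. The map $n\mapsto n-1$ sends $\mathcal E$ injectively into its complement. Therefore the next opening is busy on an event that carries at least half of $E\beta^\tau$.

Give each opening $t$ the weight $w_0\beta^t$, and take $\gamma$ from Lemma~\ref{lem:delay} with $z=0$. By (\ref{eq:renew}), the first opening has expected weight $1-\gamma$. By (\ref{eq:w}), the idle openings have total expected weight $1-B_0$, so their successors have total expected weight $\gamma(1-B_0)$. Hence
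\[
B_0\ge\tfrac12(1-\gamma)+\tfrac12\gamma(1-B_0),
\]
which gives $B_0\ge1/(2+\gamma)\ge1/3$. \epf

\section{Computation of the Policy in Proposition~\ref{prop:main}}
\label{app:comp}

Fix $\xi\in(0,1)$ and let
\[
L=\Big\lceil\frac1{1-\beta}\ln\frac1{\xi(1-\beta)}\Big\rceil .
\]
Consider a virtual system, or the real system restricted to users $0$ and $j$. Value iteration from zero increases to the value, and $L$ steps leave an error of at most $\xi$. After any slot, one of the two channels has just been observed. The belief of the other is determined by its last report, if any, and the age of that report. So $O(L)$ states are reachable within $L$ slots of any given state, and $O(L^2)$ operations give the action values there from below, within $\xi$. A decision based on these estimates has regret at most $\xi$.

Let $\tilde H_i\in[H_i-\xi,H_i]$ be the resulting estimates, and let $\tilde\Sigma$ be their sum over strong and weak users. Bisection on $[0,N/(1-\beta)]$ finds $\omega_-<\omega_+\le\omega_-+\xi$ with
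\[
\tilde\Sigma(\omega_-)\ge2\omega_-,\qquad\tilde\Sigma(\omega_+)<2\omega_+ .
\]
Then $\Sigma(\omega_+)<2\omega_++N\xi$. Monotonicity of $\Sigma$ gives $\omega^*\le\omega_++N\xi/2\le\omega_-+N\xi$.

Suppose $\omega_->0$. At this price, let $\mathcal S$ consist of the users with $\tilde H_i>0$ in the class with the larger estimated total. They all have $H_i>0$, and $H_{\mathcal S}\ge\omega_-$. Run the token policy with estimated action values, but always schedule a weak holder at $(0,\pi)$ with $\pi>\bar\pi$. That action is exactly optimal by Lemma~\ref{lem:weak}(a).

In the proof of Proposition~\ref{prop:token}, each user's regret bound now grows by at most $\xi$ per slot. By Lemma~\ref{lem:strong}, each run of a strong user has expected payoff at least $-\xi$. Each lower bound on $F$ therefore falls by at most $N\xi/(1-\beta)$, and the gain is at least $\omega_--N\xi/(1-\beta)$.

Likewise, estimate the optimal gain of each of the $N-1$ pairs $\{0,j\}$, and let $\tilde G_2\ge G_2-\xi$ be the largest estimate. Following the estimated action values for that pair gains at least $\tilde G_2-\xi/(1-\beta)$.

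Use the token policy if $\omega_->\max\{\tilde G_2,0\}$, and the two-user policy otherwise. The gain is at least $U-4N\xi/(1-\beta)$. Take $\xi=\epsilon(1-\beta)/(4N)$. Each bisection step and each scheduling decision then costs $O(NL^2)$ operations, and there are $O(\log(N/(\xi(1-\beta))))$ bisection steps. \epf

\end{document}
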